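\documentclass[letterpaper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{definition}[equation]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sm}{\setminus}
\newcommand{\Id}{\mathrm{Id}}

\title{On the Necessity of Irreversible Local Constraints\\ in Optimal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a systematic code of dimension $k$ and information locality $r<k$ whose redundancy is optimal for its distance. Forbes and Yekhanin showed that if $r$ divides $k$, its local constraints are reversible, as in a linear code. We determine how far this extends. Let $b\in\{1,\ldots,r\}$ be congruent to $k$ modulo $r$, and let $k>r^2$. If $b\ge r/2$, all local repair sets of an optimal code are also repair sets of one optimal linear code, and we characterize the possible systems of repair sets. If $b<r/2$, some systems are attained by optimal codes, but only by codes with irreversible constraints. Finally, when $b$ is fixed and $r$ is part of the input, it is undecidable whether an optimal code with given repair sets exists over some finite alphabet.
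\end{abstract}

\section{Introduction}

A repair set for a coordinate of a code is a set of other coordinates that determine it. A systematic code has information locality $r$ if each of its $k$ information coordinates has a repair set of size at most $r$. Gopalan, Huang, Simitci and Yekhanin~\cite{GHSY} proved that a linear code of this kind, of length $n$ and distance $d$, satisfies
\begin{equation}\label{eq:bound}
n\ge k+\left\lceil\frac{k}{r}\right\rceil+d-2.
\end{equation}
Codes attaining equality are called \emph{optimal}, and Pyramid codes~\cite{HCL} are examples. The bound also holds for non-linear codes~\cite{PD,FY}. For $r\mid k$ and $r<k$, Forbes and Yekhanin~\cite{FY} showed that the local constraints of any optimal code are \emph{reversible}: each symbol in a constraint is determined by the others. They concluded that the repair sets are arranged just as in the linear case.

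Less is known when $r\nmid k$. Necessary conditions on the repair sets of optimal codes have been given for linear codes~\cite{SDYL}, for almost affine codes~\cite{WFEH}, and in the setting of polymatroids~\cite{WGFH}. If optimality is not required, non-linear codes can outperform linear ones on prescribed repair sets (see~\cite{Maz}), and they can represent non-linear matroids~\cite{SA}. We know of no earlier work that determines whether an optimal code can ever \emph{need} an irreversible constraint.

We answer this question, and find that the answer is governed by the remainder of $k$ modulo $r$. Write $k=(t-1)r+b$ with $1\le b\le r$. Our results are the following.
\begin{enumerate}
\item Suppose $t\ge r-b+2$, which holds for all $k>r^2$. If $b\ge r/2$, every system of local repair sets attained by an optimal code is attained by an optimal linear code. These systems have an exact combinatorial description (Theorem~\ref{thm:structure}).
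\item The threshold $r/2$ is sharp. Whenever $b<r/2$ and $t\ge4$, some system is attained by an optimal code, but by no optimal code whose minimal local constraints are reversible (Theorem~\ref{thm:sharp}). For $r\ge5b+6$ and $t\ge3$ this already happens at distance $4$ (Theorem~\ref{thm:four}).
\item For small remainders no effective description exists. Fix any $b\ge1$ and $t\ge3$. Given $r$, $n$ and one repair set for each information symbol, it is undecidable whether an optimal code with these repair sets exists over some finite alphabet (Theorem~\ref{thm:undecidable}).
\end{enumerate}
Thus the rigid structure that~\cite{FY} find at $k=2r$ gives way to an undecidable problem at $k=2r+1$. These separations concern the repair sets and not the parameters $(n,k,d,r)$, which Pyramid codes already attain. The codes we construct are linear over a subfield of the alphabet, while our impossibility results hold for all codes.

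The main difficulty is that a set of coordinates in a non-linear code can carry a fraction of a symbol of redundancy. For $b\ge r/2$ we show that two local constraints overlap too little to share such a fraction. For $b<r/2$ we force them to share one. To prove undecidability we place a Dowling geometry inside a set of coordinates that carries just two symbols of redundancy. The reduction from the word problem for finite groups through Dowling geometries is due to K\"uhne and Yashfe~\cite{KY}, who used it for entropic matroids; Li~\cite{Li} gave a related reduction for network coding. In our setting each point of the geometry occupies only a small part of a symbol, and the rest of the symbol acts as noise. Yashfe~\cite{Yas} handled a related difficulty for almost entropic matroids by a Desargues-type theorem. We give a direct argument using stochastic matrices.

\section{Preliminaries}

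We collect the notation and the basic facts used below.

\subsection{Notation}

Codes are subsets of $\Sigma^n$, where $\Sigma$ is any finite alphabet of size $q\ge2$. We write $[n]=\{1,\ldots,n\}$, and $\vec x|_Y$ for the restriction of $\vec x$ to $Y\subseteq[n]$. We always assume $k>r\ge1$, and set
\[t=\lceil k/r\rceil\ge2,\qquad b=k-(t-1)r,\qquad s=r-b=tr-k.\]

Let $H(Y)$ be the base-$q$ entropy of $\vec x|_Y$ for a uniformly random codeword $\vec x$. The \emph{nullity} of $Y$ is $\nu(Y)=|Y|-H(Y)$, as in~\cite{WFH}. For $i\notin Y$ we have $0\le\nu(Y\cup\{i\})-\nu(Y)\le1$, and the difference is $1$ exactly when $Y$ determines $i$. Submodularity of entropy gives
\begin{equation}\label{eq:super}
\nu(Y\cup Y')+\nu(Y\cap Y')\ge\nu(Y)+\nu(Y').
\end{equation}

A code is \emph{vector-linear} if $\Sigma=\F^\ell$ for a finite field $\F$ and the code is an $\F$-subspace. It is \emph{linear} if moreover $\ell=1$. In a vector-linear code, $\ell\nu(Y)$ is the dimension of the space of parity checks supported on $Y$.

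\subsection{Definitions}

A code is \emph{systematic} if its projection to the first $k$ coordinates is a bijection onto $\Sigma^k$. These coordinates are the information symbols, and the others are the parities.

\begin{definition}
A \textbf{local constraint} of a code is a pair $(i,S)$, with $S\subseteq[n]\sm\{i\}$ and $|S|\le r$, such that $S$ determines $i$. It is \textbf{minimal} if no proper subset of $S$ determines $i$. It is \textbf{reversible} if each coordinate of $S\cup\{i\}$ is determined by the other coordinates of this set.
\end{definition}

A minimal local constraint of a linear code is a linear equation with non-zero coefficients, so it is reversible.

A systematic code with information locality $r$ is \emph{optimal} if it has distance $d=n-k-t+2$. In view of~\eqref{eq:bound}, this says that any $k+t-1$ coordinates determine the codeword.

\begin{definition}
Let $n\ge k+t$. A \textbf{scheme} with parameters $(n,k,r)$ is a set of pairs $(i,S)$, with $i\in[n]$, $S\subseteq[n]\sm\{i\}$ and $|S|\le r$, that contains at least one pair for each $i\in[k]$. It is \textbf{simple} if it has exactly one pair for each $i\in[k]$ and no other pairs. A code \textbf{realizes} the scheme if it is systematic and optimal, and every pair of the scheme is one of its local constraints. The scheme is \textbf{realizable} if some code, over some finite alphabet, realizes it.
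\end{definition}

In particular, the set of all local constraints of an optimal code is a realizable scheme.

\section{Structure for Large Remainders}

In this section we describe the realizable schemes for $b\ge r/2$ and $t\ge s+2$. We begin with two lemmas that hold for all parameters. The first is the greedy argument of~\cite{GHSY,PD,FY}, started from an arbitrary set. The strict inequality in its hypothesis will be important, since it rounds fractional nullities up.

\begin{lemma}\label{lem:weight}
In an optimal code, for all $Y\subseteq[n]$ and $j\in[t]$,
\begin{equation}\label{eq:weight}
\nu(Y)>j-1\quad\Longrightarrow\quad|Y|\ge j(r+1)-s.
\end{equation}
\end{lemma}
\begin{proof}
We use downward induction on $j$. Sets of size $k+t-1$ have nullity $t-1$. By monotonicity, $\nu(Y)>t-1$ therefore implies $|Y|\ge k+t=t(r+1)-s$.

Now let $j<t$ and $\nu(Y)>j-1$. If $[k]\subseteq Y$ then $\nu(Y)=|Y|-k$, so $|Y|\ge k+j\ge j(r+1)-s$. Otherwise take $i\in[k]\sm Y$ and a local constraint $(i,S)$. The set $Y\cup S\cup\{i\}$ has nullity greater than $j$ and size at most $|Y|+r+1$, and the claim follows by induction.
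\end{proof}

The second lemma is a vector version of the general position argument of~\cite[Lemma~14]{GHSY}.

\begin{lemma}\label{lem:truncate}
Let $\cD\subseteq(\F^\ell)^n$ be a vector-linear code in which every pair of a given scheme is a local constraint. Suppose that $\nu_\cD([k])=0$, and that $\nu_\cD(Y)\le t-1$ whenever $|Y|=k+t-1$. Then the scheme is realized by a vector-linear code $\cC$, with the same $\ell$, such that $H_\cC(Y)=\min\{k,H_\cD(Y)\}$ for all $Y$.
\end{lemma}
\begin{proof}
Let $G$ be a generator matrix of $\cD$, and let $G_Y$ consist of the columns belonging to $Y$. If $R$ is a matrix of indeterminates with $k\ell$ rows, then $RG_Y$ has rank $\min\{k\ell,\operatorname{rank}G_Y\}$. Over a large enough finite extension of $\F$ we can specialize $R$ while keeping all of these ranks. Let $\cC$ be generated by $RG$. It satisfies every parity check of $\cD$, so it has the required local constraints. The set $[k]$ and all sets of size $k+t-1$ have $H_\cD\ge k$, so $\cC$ is systematic and optimal.
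\end{proof}

Call $K\subseteq[n]$ a \emph{core} if it is inclusion-minimal among the sets with $|K|\le r+1$ and $\nu(K)\ge1$. The key step is that distinct cores contribute independent redundancy.

\begin{lemma}\label{lem:cores}
Suppose $b\ge r/2$ and $t\ge s+2$. In an optimal code, the union of any $j$ distinct cores has nullity at least $j$.
\end{lemma}
\begin{proof}
Let $J$ be a smallest family of cores for which this fails. Write $j=|J|\ge2$ and let $U$ be its union, so that $\nu(U)<j$.

We first show that $j\le t$. By~\eqref{eq:super} and minimality, $J$ cannot be split into two non-empty subfamilies with disjoint unions. Thus its intersection graph is connected. If $j\ge s+3$, take a connected subfamily of $s+2$ cores. Its union has size at most $(s+2)(r+1)-(s+1)$, and has nullity at least $s+2$ by minimality of $J$. This contradicts Lemma~\ref{lem:weight}. Hence $j\le s+2\le t$.

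For $K\in J$ let $U_K$ be the union of the other cores of $J$. Since $\nu(U_K)\ge j-1$, inequality~\eqref{eq:super} gives
\begin{equation}\label{eq:overlap}
\nu(U)+\nu(K\cap U_K)\ge j.
\end{equation}
So $\nu(K\cap U_K)>0$, and Lemma~\ref{lem:weight} yields $|K\cap U_K|\ge b+1>s$. It follows that $|U|<j(r+1)-s$, and a second use of Lemma~\ref{lem:weight} gives $\nu(U)\le j-1$. Now~\eqref{eq:overlap} shows that $\nu(K\cap U_K)\ge1$. As $K$ is a core, this means $K\subseteq U_K$.

This holds for every $K\in J$. Distinct cores are incomparable, so $j\ge3$. Every element of $U$ is covered twice, so $|U|\le j(r+1)/2$. On the other hand $\nu(U)\ge j-1$, so $|U|\ge(j-1)(r+1)-s$. Together these give $2s\ge(j-2)(r+1)\ge r+1$, contradicting $s\le r/2$.
\end{proof}

\begin{theorem}\label{thm:structure}
Suppose $b\ge r/2$ and $t\ge s+2$. For any scheme the following are equivalent.
\begin{enumerate}
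\item The scheme is realizable.
\item There is a family $\cK$ of subsets of $[n]$ such that
\begin{enumerate}
\item for each pair $(i,S)$ of the scheme, some $K\in\cK$ satisfies $i\in K\subseteq S\cup\{i\}$;
\item the union of any $j$ members of $\cK$ contains at least $j$ parities;
\item the union of any $j\ge t$ members of $\cK$ has size at least $k+j$.
\end{enumerate}
\item The scheme is realized by a linear code.
\end{enumerate}
\end{theorem}
\begin{proof}
\underline{(1)$\Rightarrow$(2):} Let $\cK$ be the family of cores of a realizing code. For a local constraint $(i,S)$, Lemma~\ref{lem:weight} with $j=2$ gives $\nu(S\cup\{i\})\le1$. Hence $\nu(S\cup\{i\})=1$ and $\nu(S)=0$. So $S\cup\{i\}$ contains a core, and this core contains $i$. This proves~(a).

Let $U$ be a union of $j$ cores, so that $\nu(U)\ge j$ by Lemma~\ref{lem:cores}. Since $\nu(U\cap[k])=0$ and each further coordinate adds at most $1$ to the nullity, (b) follows. If $j\ge t$, then $|U|\ge k+t$ by Lemma~\ref{lem:weight}. Thus $H(U)=k$ and $|U|=k+\nu(U)\ge k+j$, proving~(c).

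\underline{(2)$\Rightarrow$(3):} Form a matrix with one row for each $K\in\cK$, having distinct indeterminates on $K$ and zeros elsewhere. Specialize the indeterminates to non-zero elements of a large finite field, preserving the ranks of all submatrices. Let $\cD$ be the kernel. By~(a), every pair of the scheme is a local constraint of $\cD$.

The rank of a submatrix is the size of a largest matching among its non-zero entries. By the defect form of Hall's theorem, the columns outside a set $Y$ have rank
\[|\cK|-\max_{J\subseteq\cK}\Bigl(|J|-\Bigl|\bigcup J\sm Y\Bigr|\Bigr).\]
For $Y=[k]$ the maximum is $0$, by~(b). So the rows are independent, and the maximum equals $\nu_\cD(Y)$ for every $Y$. Let $|Y|=k+t-1$. The terms with $|J|<t$ are at most $t-1$. By~(c), the other terms are at most $|J|-(k+|J|)+|Y|=t-1$. Lemma~\ref{lem:truncate} now applies with $\ell=1$.

\underline{(3)$\Rightarrow$(1):} This is immediate.
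\end{proof}

\section{Irreversibility for Small Remainders}

Our examples are built on a small set of coordinates and then filled out with ordinary repair groups.

Let $X$ be a set with a subset $I$, where $|I|\le k$. Suppose we are given pairs $(i,S)$ with $i\in I$, $S\subseteq X\sm\{i\}$ and $|S|\le r$, at least one for each $i\in I$. Put $g=\lceil(k-|I|)/r\rceil$, and let $n\ge\max\{k+t,\,|X|+g(r+1)\}$. Identify $X$ with a subset of $[n]$ so that $X\cap[k]=I$. Outside $X$, choose $g$ disjoint groups of size $r+1$ that cover $[k]\sm I$ and each contain a parity. Give each information symbol in a group the rest of that group as its repair set. We call the resulting scheme an \emph{extension} of the given pairs.

\begin{lemma}\label{lem:extend}
Suppose the given pairs are local constraints of a vector-linear code $\cD_0$ on $X$ that satisfies $\nu(I)=0$, and satisfies~\eqref{eq:weight} for all $j\ge1$. Then every extension is realized by a vector-linear code in which $H(Y)=\min\{k,H_{\cD_0}(Y)\}$ for all $Y\subseteq X$.
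\end{lemma}
\begin{proof}
Let $\cD$ consist of all words whose restriction to $X$ lies in $\cD_0$ and whose symbols sum to zero on each group. If $Y$ contains exactly $g'$ whole groups, then $\nu_\cD(Y)=\nu_{\cD_0}(Y\cap X)+g'$. In particular $\nu_\cD([k])=0$.

Suppose $\nu_\cD(Y)>t-1$. If $g'\ge t$, then $|Y|\ge t(r+1)\ge k+t$. Otherwise~\eqref{eq:weight} for $j=t-g'$ gives $|Y\cap X|\ge(t-g')(r+1)-s$, and again $|Y|\ge k+t$. So Lemma~\ref{lem:truncate} applies.
\end{proof}

As a first use, the reversibility theorem of~\cite{FY} fails whenever $r\nmid k$. Let $X$ consist of a set $I$ of $r-1$ information symbols and two parities $p,p'$, over the alphabet $\F^2$. Require the first components to sum to zero on $I\cup\{p\}$, and the second components to sum to zero on $I\cup\{p'\}$. These two sets have nullity $1/2$ and size $r\ge b+1$. The set $X$ has nullity $1$, and all its other subsets have nullity $0$. Lemma~\ref{lem:extend} gives an optimal code in which $(i,X\sm\{i\})$ is minimal and irreversible for each $i\in I$.

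In that example a linear code could have used the same repair sets. We now show that irreversibility can be unavoidable as soon as $b<r/2$.

\begin{theorem}\label{thm:sharp}
Suppose $b<r/2$, $t\ge4$ and $d\ge4r+4$. There is a scheme of length $n=k+t+d-2$, which is simple if $r\ge4$, such that
\begin{enumerate}
\item it is realized by a vector-linear code with $\ell=2$;
\item every code realizing it has a minimal local constraint that is not reversible. In particular, no linear code over any finite field realizes it.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $z=\lceil(r+1)/2\rceil$. From $2b+1\le r$ we get $b+1\le z\le s$. Also, both $z$ and $r+1-z$ are at least $r/2$. Let
\[T=Z\sqcup P\sqcup P',\qquad|Z|=z,\qquad|P|=|P'|=r+1-z.\]
The information symbols of $T$ are $z-1$ of the elements of $Z$. Give each such symbol $i$ the two repair sets $(Z\cup P)\sm\{i\}$ and $(Z\cup P')\sm\{i\}$. If $r\ge4$, there are at least two such symbols, and we keep just one repair set for each, in such a way that both kinds occur.

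Let $X$ be the disjoint union of two copies of $T$. It has at most $r$ information symbols, and $|X|\le3(r+1)$. Since $n=t(r+1)-s+d-2\ge(t+3)(r+1)$, there is an extension of length $n$. This is our scheme.

\underline{(1):} Write the symbols as $(x_i,x_i')\in\F^2$, and impose on each copy of $T$ the checks
\[\sum_{i\in Z}x_i=0,\qquad\sum_{i\in Z\cup P}x'_i=0,\qquad\sum_{i\in Z\cup P'}x'_i=0.\]
The prescribed pairs are then local constraints. For $Y\subseteq T$, the value $2\nu(Y)$ depends only on which of $Z,P,P'$ are contained in $Y$. It is $3$ for all three, $2$ for $Z$ and one other, $1$ for $Z$ alone or for $P$ and $P'$ alone, and $0$ otherwise. So the set of information symbols has nullity $0$, and $2\nu(Y)\ge1,2,3$ implies $|Y|\ge z,\ r+1,\ 2(r+1)-z$ respectively.

Nullities add over the two copies. For $Y\subseteq X$ we therefore have $\nu(Y)\le3$, and
\begin{align*}
\nu(Y)>0&\ \Longrightarrow\ |Y|\ge z\ge(r+1)-s,\\
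\nu(Y)>1&\ \Longrightarrow\ |Y|\ge\min\{r+1+z,\ 2(r+1)-z\}\ge2(r+1)-s,\\
\nu(Y)>2&\ \Longrightarrow\ |Y|\ge3(r+1)-z\ge3(r+1)-s.
\end{align*}
Thus Lemma~\ref{lem:extend} applies.

\underline{(2):} Suppose all minimal local constraints of a realizing code are reversible. In one copy of $T$, shrink a prescribed pair of the first kind to a minimal constraint $(i,S)$, so that $S\cup\{i\}\subseteq Z\cup P$. If $S\subseteq Z$, then $\nu(Z)\ge1$. Otherwise, reversibility shows that some $p\in P$ is determined by $T\sm\{p\}$. This last set contains $Z\cup P'$, which has nullity at least $1$, and so $\nu(T)\ge2$.

In both cases the copy contains a set of nullity at least $a$ and size at most $a(r+1)-r/2$, for some $a\in\{1,2\}$. Take the union of these sets over the two copies. For some $j\le4\le t$, it has nullity at least $j$ and size at most $j(r+1)-r$. Since $s<r$, this contradicts Lemma~\ref{lem:weight}.
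\end{proof}

\begin{corollary}\label{cor:threshold}
Fix $k>r$ with $t\ge s+2$, for instance any $k>r^2$. The following are equivalent.
\begin{enumerate}
\item $b\ge r/2$.
\item Every realizable scheme, of any length, is realized by a linear code.
\item Every realizable scheme, of any length, is realized by a code whose minimal local constraints are all reversible.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:structure} shows that (1) implies (2), and (2) implies (3) because minimal linear constraints are reversible. If $b<r/2$, then $s\ge2$ and so $t\ge4$. In that case Theorem~\ref{thm:sharp} refutes~(3).
\end{proof}

When $r$ is much larger than $b$, the repair sets can control fractional nullities much more precisely. For the rest of the paper assume $t\ge3$.

\begin{definition}\label{def:gadget}
A \textbf{gadget} is specified by a non-empty set $P$ of parities, an integer $u\ge1$, and a non-empty list of pairs $(A,A')$ of disjoint subsets of $P$. For each listed pair we enlarge $A$ and $A'$ to disjoint sets $\hat A$ and $\hat A'$ of size at least $b+u$, by adding at least $b+1$ new information symbols to each. Different pairs receive different new symbols. Let $I$ be the set of all new symbols and let $X=P\sqcup I$. We require
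\[|X|=r+b+1+u.\]
Each $i\in\hat A\sm A$ gets the repair set $X\sm(\hat A'\cup\{i\})$, and each $i\in\hat A'\sm A'$ gets the repair set $X\sm(\hat A\cup\{i\})$.
\end{definition}

For given $b$, $P$, $u$ and list, the size requirement can be met for every sufficiently large $r$, by adding more information symbols to one of the sets $\hat A$. The repair sets have size at most $r$. Since $2(b+u)\le|X|$, we have $b+u\le r+1$. Hence $|X|\le2r+2$ and $|I|\le2r+1\le k$. So the gadget has extensions, and they are simple schemes.

\begin{lemma}\label{lem:sound}
Suppose a code realizes an extension of a gadget. For $Y\subseteq X$ put $\rho(Y)=\nu(X)-\nu(X\sm Y)$. Then $\rho$ is monotone and submodular, $\rho(\emptyset)=0$, and
\begin{enumerate}
\item $\rho(P)=2$, and $\rho(Y)\ge1$ whenever $|Y|\ge u$;
\item for each listed pair, $\rho(A)\le1$, $\rho(A')\le1$, and $\rho(Y\cup Y')=\rho(Y)+\rho(Y')$ for all $Y\subseteq A$ and $Y'\subseteq A'$.
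\end{enumerate}
\end{lemma}
\begin{proof}
The first assertions follow from the corresponding properties of $\nu$. As $|X|<3(r+1)-s$ and $t\ge3$, Lemma~\ref{lem:weight} gives $\nu(X)\le2$.

Take a listed pair, with $i\in\hat A\sm A$ and $i'\in\hat A'\sm A'$. In the chain
\[X\sm(\hat A\cup\hat A')\subseteq X\sm(\hat A'\cup\{i\})\subseteq X\sm\hat A'\subseteq X\sm\{i'\}\subseteq X,\]
the second and fourth inclusions each raise the nullity by $1$. So the five nullities are $0,0,1,1,2$. Thus $\nu(X)=2$, $\rho(\hat A\cup\hat A')=2$ and $\rho(\hat A')=1$. By symmetry $\rho(\hat A)=1$.

\underline{(1):} We have $\rho(P)=2-\nu(I)=2$. If $|Y|\ge u$, then $|X\sm Y|<2(r+1)-s$, and so $\nu(X\sm Y)\le1$ by Lemma~\ref{lem:weight}.

\underline{(2):} The upper bounds follow by monotonicity. By submodularity,
\[\rho(Y\cup\hat A')-\rho(Y)\ge\rho(\hat A\cup\hat A')-\rho(\hat A)=\rho(\hat A'),\]
and hence
\[\rho(Y\cup Y')-\rho(Y')\ge\rho(Y\cup\hat A')-\rho(\hat A')\ge\rho(Y).\]
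The reverse inequality is subadditivity.
\end{proof}

Conversely, a subspace arrangement with these properties yields a code. Given subspaces $V_i$, we write $V_Y=\sum_{i\in Y}V_i$.

\begin{lemma}\label{lem:complete}
Suppose there are subspaces $V_p\subseteq\F^{2\ell}$ of dimension at most $\ell$, for $p\in P$, such that
\begin{enumerate}
\item $V_P=\F^{2\ell}$, and $\dim V_Y\ge\ell$ for all $Y\subseteq P$ with $|Y|\ge u$;
\item for each listed pair, $V_A$ and $V_{A'}$ have dimension at most $\ell$ and intersect trivially.
\end{enumerate}
Then every extension of the gadget is realized by a vector-linear code with this $\ell$.
\end{lemma}
\begin{proof}
For each listed pair, extend $V_A$ and $V_{A'}$ to complementary subspaces of dimension $\ell$. Let $V_i$ be the first of these for $i\in\hat A\sm A$, and the second for $i\in\hat A'\sm A'$. Define $\cD_0\subseteq(\F^\ell)^X$ by a parity-check matrix with $2\ell$ rows, in which the $\ell$ columns of coordinate $i$ span $V_i$. Then
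\[\nu(Y)=2-\dim(V_{X\sm Y})/\ell.\]
In particular $\nu(I)=0$. For $i\in\hat A\sm A$ we have $\nu(X\sm\hat A')=1$ and $\nu(X\sm(\hat A'\cup\{i\}))=0$. So $i$ is determined by its repair set, and the same holds with $A$ and $A'$ exchanged.

It remains to check~\eqref{eq:weight}. If $|Y|\le b$, then $X\sm Y$ meets both $\hat A\sm A$ and $\hat A'\sm A'$, so $\nu(Y)=0$. If $|Y|\le r+b+1$, then $X\sm Y$ contains an information symbol or $u$ parities, so $\nu(Y)\le1$. Finally, $\nu(Y)\le2$ for all $Y$. Now apply Lemma~\ref{lem:extend}.
\end{proof}

The strongest structure theorem of~\cite{FY} concerns distances $d<r+3$. Irreversibility can be forced in that range too.

\begin{theorem}\label{thm:four}
Suppose $t\ge3$ and $r\ge5b+6$. There is a simple scheme of length $k+t+2$, so of distance $4$, that is realized by a vector-linear code with $\ell=2$. In every code realizing it, $r+b$ of the prescribed repair sets contain no subset that forms a reversible constraint with the symbol being repaired. In particular, no linear code realizes it.
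\end{theorem}
\begin{proof}
Take $|P|=4$ and $u=3$, and list the three partitions of $P$ into two sets of size $2$. The gadget needs $|I|=r+b\ge6(b+1)$, which holds. It has an extension of length $r+b+4+(t-2)(r+1)=k+t+2$. Lemma~\ref{lem:complete} applies with the four coordinate axes of $\F^4$ as the spaces $V_p$.

Consider any realizing code. Two distinct elements $p,p'\in P$ lie on the same side of one listed pair and on opposite sides of another. So $\rho(\{p\})+\rho(\{p'\})\le1$ by Lemma~\ref{lem:sound}. As $\sum_p\rho(\{p\})\ge\rho(P)=2$, all four values equal $1/2$. Thus no $p\in P$ is determined by $X\sm\{p\}$. Every local constraint within $X$ involves a parity, since the information symbols are independent. Hence none of these constraints is reversible.
\end{proof}

\section{Undecidability}

We now show that realizability of simple schemes cannot be decided. We first encode configurations of points and lines in gadgets, and then encode groups in configurations.

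\begin{definition}
A \textbf{configuration} is a set $E$ of size $m+3$, with $m\ge2$, together with two families of $3$-element subsets, called bases and lines. We require that each element lie outside some basis.

A \textbf{linear model} consists of linear maps $y_e:\F^{3\lambda}\to\F^\lambda$ for $e\in E$, where $\F$ is finite and $\lambda\ge1$. The three maps of each basis must have joint rank $3\lambda$, and those of each line joint rank at most $2\lambda$.

A \textbf{noisy model} consists of a monotone submodular function $h$ on the subsets of $E$, and finitely valued random variables $\zeta$ and $(x_e)_{e\in E}$. We require $h(\emptyset)=0$, $h(\{e\})\le1$, $h(B)=h(E)=3$ for each basis $B$, and $h(L)\le2$ for each line $L$. We also require, with entropy taken in some fixed base, that
\begin{equation}\label{eq:noisy}
H(x_Y\mid\zeta)=\frac{h(Y)}{m}+\Bigl(1-\frac1m\Bigr)|Y|\qquad\text{for all }Y\subseteq E.
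\end{equation}
\end{definition}

\begin{lemma}\label{lem:embed}
From a configuration and $b\ge1$ one can compute an integer $r>b$ and a gadget such that, for every $t\ge3$ and every extension of the gadget,
\begin{enumerate}
\item if the configuration has a linear model, then the extension is realizable;
\item if the extension is realizable, then the configuration has a noisy model.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $W=W_1\sqcup\cdots\sqcup W_m$, where each $W_j$ is a new set of size $|E|$. Put $P=E\sqcup W$ and $u=(m-1)|E|+1$. List the following pairs:
\begin{enumerate}
\item[(i)] $(E,W)$;
\item[(ii)] $(W_j,W\sm W_j)$, for $j\in[m]$;
\item[(iii)] $(\{e\},E\sm(B\cup\{e\}))$, for each basis $B$ and each $e\in E\sm B$;
\item[(iv)] $((E\sm L)\cup W_j,\emptyset)$, for each line $L$ and each $j\in[m]$.
\end{enumerate}
Take $r>b$ large enough for Definition~\ref{def:gadget}.

\underline{(1):} Let $\ell=m\lambda$. The joint image of the maps $y_e$ has dimension $3\lambda$ in $(\F^\lambda)^E$, so it has a parity-check matrix with $\ell$ independent rows. Let $V_e\subseteq\F^\ell\oplus0$ be spanned by the $\lambda$ columns belonging to $e$. No non-zero check is supported on a basis $B$. So the $m$ spaces $V_e$ with $e\notin B$ span $\F^\ell\oplus0$, and are therefore independent and of dimension $\lambda$. The checks supported on a line $L$ have dimension at least $\lambda$, so $\dim V_{E\sm L}\le\ell-\lambda$.

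For $p\in W_j$ let $V_p$ be the $j$-th summand of $0\oplus(\F^\lambda)^m$. Then $V_P=\F^{2\ell}$, and all listed pairs satisfy condition~(2) of Lemma~\ref{lem:complete}. A set $Y$ of at least $u$ parities meets at least $m$ of the sets $E,W_1,\ldots,W_m$, so $\dim V_Y\ge m\lambda=\ell$. Thus Lemma~\ref{lem:complete} applies.

\underline{(2):} Take a realizing code and the function $\rho$ of Lemma~\ref{lem:sound}. Since $|W|\ge u$, pair~(i) gives $\rho(W)=1$. Choose $j$ with $\rho(W_j)\ge1/m$. By~(ii), $\rho(W\sm W_j)\le1-1/m$. For $e\in E$ the set $(W\sm W_j)\cup\{e\}$ has size $u$, and therefore $\rho(\{e\})\ge1/m$.

For a basis $B$, pairs~(i) and~(iii) now give
\[1\ge\rho(E)\ge\rho(E\sm B)=\sum_{e\in E\sm B}\rho(\{e\})\ge1.\]
So $\rho(E)=\rho(E\sm B)=1$. Since each $e\in E$ lies outside some basis, we also get $\rho(\{e\})=1/m$. For a line $L$, pairs~(i) and~(iv) give $\rho(E\sm L)\le1-\rho(W_j)\le1-1/m$.

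Define $h(Y)=|Y|-m+m\rho(E\sm Y)$ for $Y\subseteq E$. This function is submodular, and adding one element to $Y$ raises it by an amount between $0$ and $1$. The values of $\rho$ just found give the required values of $h$ on $\emptyset$, $E$, bases and lines. For a uniformly random codeword $\vec x$, let $x_e=\vec x|_e$ and $\zeta=\vec x|_{X\sm E}$. Then
\[H(x_Y\mid\zeta)=|Y|-\nu((X\sm E)\cup Y)+\nu(X\sm E)=|Y|-\rho(E)+\rho(E\sm Y),\]
which is~\eqref{eq:noisy}.
\end{proof}

Let $\Gamma$ be a finitely presented group and $w$ a word in its generators. By adding generators for the identity, for prefixes of words and for inverses, we can effectively bring the presentation to the following form. The generating set $\cA$ contains $w$ and a different symbol $\varepsilon$. Every relation reads $aa'=a''$ with $a,a',a''\in\cA$. For each $a\in\cA$ the relations include $\varepsilon a=a$ and $a\varepsilon=a$, as well as $a\bar a=\varepsilon$ and $\bar aa=\varepsilon$ for some $\bar a\in\cA$.

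We use a variant of the Dowling geometries of~\cite{KY}. The configuration $E(\Gamma,w)$ has elements $v_1,v_2,v_3$, and an element $a_{ij}$ for each $a\in\cA$ and each ordered pair of distinct $i,j\in[3]$. With $(i,j,l)$ ranging over the permutations of $(1,2,3)$,
\begin{itemize}
\item the lines are the sets $\{v_i,v_j,a_{ij}\}$, and the sets $\{a_{ij},a'_{jl},a''_{il}\}$ for each relation $aa'=a''$;
\item the bases are $\{v_1,v_2,v_3\}$, the sets $\{v_i,a_{ij},v_l\}$ and $\{v_j,a_{ij},v_l\}$, and $\{w_{12},\varepsilon_{12},v_3\}$.
\end{itemize}

\begin{lemma}\label{lem:group}
The configuration $E(\Gamma,w)$ has the following properties.
\begin{enumerate}
\item If there is a homomorphism $\pi:\Gamma\to\mathrm{GL}_\lambda(\F)$, with $\F$ finite and $\pi(w)-\Id$ invertible, then it has a linear model.
\item If it has a noisy model, then $w$ is non-trivial in some finite quotient of $\Gamma$.
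\end{enumerate}
\end{lemma}
\begin{proof}
\underline{(1):} For row vectors $\xi_1,\xi_2,\xi_3\in\F^\lambda$, let $y_{v_i}=\xi_i$ and $y_{a_{ij}}=\xi_j-\xi_i\pi(a)$. A relation $aa'=a''$ gives $y_{a''_{il}}=y_{a_{ij}}\pi(a')+y_{a'_{jl}}$, so all lines have rank at most $2\lambda$. Each basis determines $\xi_1,\xi_2,\xi_3$. For the last basis this is because $y_{\varepsilon_{12}}-y_{w_{12}}=\xi_1(\pi(w)-\Id)$.

\underline{(2):} Write $\xi_i=x_{v_i}$, $e=w_{12}$ and $e'=\varepsilon_{12}$. For disjoint $Y,Y',Z\subseteq E$, equation~\eqref{eq:noisy} gives
\[I(x_Y;x_{Y'}\mid x_Z,\zeta)=\frac1m\bigl(h(Y\cup Z)+h(Y'\cup Z)-h(Y\cup Y'\cup Z)-h(Z)\bigr).\]
On subsets of a basis, $h$ equals the cardinality. Hence $I(x_e;\xi_1,\xi_2\mid\zeta)=1/m>0$. Fix a value of $\zeta$ under which $x_e$ is not independent of $(\xi_1,\xi_2)$, and condition on it from now on. Every conditional mutual information that vanishes in the display still vanishes under this conditioning. In particular, the variables of a basis are independent.

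Say that $Z$ \emph{spans} an element $v$ if $h(Z\cup\{v\})=h(Z)$. In that case $x_v$ is conditionally independent of all the remaining variables, given $x_Z$. Note that $\{v_i,a_{ij}\}$ spans $v_j$, and that $\{v_i,v_j\}$ spans $a_{ij}$.

For $f=a_{ij}$ and a value $\sigma$ of $x_f$, define the stochastic matrix
\[M_f^\sigma(\alpha,\beta)=\Pr[\xi_j=\beta\mid\xi_i=\alpha,\ x_f=\sigma].\]
Here $\alpha,\beta,\sigma$ range over the supports of $\xi_i,\xi_j,x_f$. The matrix is well defined since $\xi_i$ and $x_f$ are independent. Let
\[T(f)=\sum_\sigma\Pr[x_f=\sigma]\;M_f^\sigma\otimes M_f^\sigma,\]
which is again stochastic.

\emph{The matrices respect the relations.} Let $f=a_{ij}$, $f'=a'_{jl}$ and $f''=a''_{il}$, where $aa'=a''$ is a relation. The set $\{v_i,f,f'\}$ spans $v_j$ and then $v_l$, so it has $h=3$. It follows that $x_f$ and $x_{f'}$ are independent. Since $\{f,f',f''\}$ is a line, it also follows that $\xi_i$ is independent of $(x_f,x_{f'},x_{f''})$.

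Take $(\sigma,\sigma',\sigma'')$ in the support of this triple, and compute the distribution of $\xi_l$ given these values and $\xi_i=\alpha$. Since $\{v_i,f''\}$ spans $v_l$, it is row $\alpha$ of $M_{f''}^{\sigma''}$. We can also compute it by summing over the values of $\xi_j$. As $\{v_i,f\}$ spans $v_j$ and $\{v_j,f'\}$ spans $v_l$, this gives row $\alpha$ of $M_f^\sigma M_{f'}^{\sigma'}$. Thus $M_f^\sigma M_{f'}^{\sigma'}=M_{f''}^{\sigma''}$. By the independence of $x_f$ and $x_{f'}$,
\[T(a_{ij})\,T(a'_{jl})=T(a''_{il}).\]
Repeated use of this identity yields
\begin{equation}\label{eq:product}
\begin{split}
T(a_{12})T(\varepsilon_{21})T(a'_{12})&=T(a_{12})T(\varepsilon_{23})T(\varepsilon_{31})T(a'_{12})\\
&=T(a_{13})T(a'_{32})=T(a''_{12}).
\end{split}
\end{equation}
So the stochastic matrices $\varphi(a)=T(a_{12})T(\varepsilon_{21})$ satisfy all relations of $\Gamma$. Under multiplication they generate a group $Q$ with identity $\varphi(\varepsilon)$, and $Q$ is a quotient of $\Gamma$.

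\emph{The group $Q$ is finite.} We recall the standard argument for groups of stochastic matrices. Let $\Pi$ be the convex hull of the rows of $\varphi(\varepsilon)$. Each $g\in Q$ satisfies $g=g\varphi(\varepsilon)$, so right multiplication by $g$ maps $\Pi$ into itself. The idempotent $\varphi(\varepsilon)$ fixes $\Pi$ pointwise. Hence $Q$ acts on $\Pi$ by affine bijections, and the action is faithful because $g=\varphi(\varepsilon)g$. Such a bijection is determined by the way it permutes the finitely many vertices of $\Pi$.

\emph{The element $w$ is non-trivial in $Q$.} Suppose $\varphi(w)=\varphi(\varepsilon)$. Multiplying on the right by $T(\varepsilon_{12})$ and using~\eqref{eq:product}, we get $T(e)=T(e')$. Let $\mu_i$ be the distribution of $\xi_i$, and consider the inner product
\[\langle M,M'\rangle=\sum_{\alpha,\beta}\frac{\mu_1(\alpha)}{\mu_2(\beta)}M(\alpha,\beta)M'(\alpha,\beta).\]
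Since $\xi_1$ and $\xi_2$ are independent,
\[\Pr[x_e=\sigma\mid\xi_1=\alpha,\ \xi_2=\beta]=\Pr[x_e=\sigma]\,M_e^\sigma(\alpha,\beta)/\mu_2(\beta),\]
and likewise for $e'$. The variables $x_e$ and $x_{e'}$ are conditionally independent given $(\xi_1,\xi_2)$, so
\[\Pr[x_e=\sigma,\ x_{e'}=\sigma']=\Pr[x_e=\sigma]\Pr[x_{e'}=\sigma']\,\langle M_e^\sigma,M_{e'}^{\sigma'}\rangle.\]
They are also independent, as $e$ and $e'$ lie in a common basis. Hence $\langle M_e^\sigma,M_{e'}^{\sigma'}\rangle=1$ for all $\sigma,\sigma'$.

Let $M_0(\alpha,\beta)=\mu_2(\beta)$, so that $\langle M_0,M\rangle=1$ for every stochastic $M$. Fix $\sigma$ and put $N=M_e^\sigma-M_0$. Then $N$ is orthogonal to $M_0$ and to every $M_{e'}^{\sigma'}$. The quantity $\langle N,M\rangle^2$ is a linear function of $M\otimes M$, so $T(e)=T(e')$ implies
\[\sum_\tau\Pr[x_e=\tau]\langle N,M_e^\tau\rangle^2=\sum_{\sigma'}\Pr[x_{e'}=\sigma']\langle N,M_{e'}^{\sigma'}\rangle^2=0.\]
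The term $\tau=\sigma$ shows that $\langle N,M_e^\sigma\rangle=0$, and so $\langle N,N\rangle=0$. Thus $M_e^\sigma=M_0$ for every $\sigma$. This says that $x_e$ is independent of $(\xi_1,\xi_2)$, contrary to the chosen value of $\zeta$.
\end{proof}

We use Slobodskoi's theorem~\cite{Slo}, in the form stated in~\cite[Theorem~2.10]{KY}: no algorithm, given a finitely presented group and a word in its generators, decides whether the word has a non-trivial image in some finite group.

\begin{theorem}\label{thm:undecidable}
Fix $b\ge1$ and $t\ge3$. No algorithm, given $r>b$, $n$ and a simple scheme with parameters $(n,\,(t-1)r+b,\,r)$, decides whether the scheme is realizable. The same is true with $t=r+1$ in place of a fixed $t$, in which case $k>r^2$.
\end{theorem}
\begin{proof}
Let $\Gamma_0$ be a finitely presented group and $w_0$ a word. Form $\Gamma$ by adding a generator $\theta$ and no relations, and let $w=\theta w_0\theta^{-1}w_0^{-1}$. Apply Lemma~\ref{lem:embed} to $E(\Gamma,w)$, and take an extension of the gadget for the desired value of $t$. This computes a simple scheme. We claim that it is realizable exactly when $w_0$ has a non-trivial image in some finite group.

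If the scheme is realizable, Lemmas~\ref{lem:embed} and~\ref{lem:group} give a finite quotient of $\Gamma$ in which $w$ is non-trivial. Then $w_0$ is non-trivial there as well.

Conversely, suppose $w_0$ has order $c>1$ in a finite quotient of $\Gamma_0$. Let $\F$ be a finite field containing a primitive $c$-th root of unity $\omega$, and let $\pi$ be the regular representation of this quotient over $\F$. The matrix $\pi(w_0)$ is a permutation matrix whose cycles all have length $c$. So it is diagonalizable, and all $c$-th roots of unity occur as eigenvalues with equal multiplicity. It is therefore conjugate to $\omega\pi(w_0)$. Choose $\pi(\theta)$ so that $\pi(\theta)\pi(w_0)\pi(\theta)^{-1}=\omega\pi(w_0)$. This extends $\pi$ to $\Gamma$, and $\pi(w)-\Id=(\omega-1)\Id$ is invertible. By Lemmas~\ref{lem:group} and~\ref{lem:embed}, the scheme is realizable.
\end{proof}

Since the codes over a given alphabet can be enumerated, it follows that no computable function of $n$ bounds the alphabet size needed to realize a realizable simple scheme.

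Two questions remain. For each $r$, Corollary~\ref{cor:threshold} omits the finitely many dimensions with $t\le s+1$, and we do not know for exactly which of them linear codes suffice. We also do not know whether realizability is decidable for each fixed $r$.

\end{document}
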